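\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Elementary Analysis of Condition Number Growth in QR Factorization with Imperfect Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the append-column theorem of Lotfi, Langou, and Meysami, which bounds the condition number \(\kappa([B,q])\) when the unit vector \(q\) has been imperfectly orthogonalized against \(B\). Its proof splits a Gram matrix, finds the spectrum of a bordered matrix, and applies Weyl's inequalities. How much of this is needed? We prove the full theorem by expanding \(\|Bz+tq\|_2^2\) and applying \(2ab\le a^2+b^2\) to the cross term. The same step proves their residual bound, which they obtained separately from a theorem of Liesen, Rozlo\v{z}n\'{i}k, and Strako\v{s}. Finally, we recover their probabilistic QR bounds under Gaussian noise, the multi-step bound in a stronger form.
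\end{abstract}

\section{Introduction}
\subsection{History}
The effect of a new column on the extreme singular values of a matrix is usually studied by perturbing the Gram matrix. Chr\'etien and Darses \cite{chretien} review this approach. They record Weyl-type bounds at both ends of the spectrum (their Proposition~2.2 and Corollary~3.5), and they use characteristic polynomials to reprove the finer estimates of Li and Li \cite{li}. G\"uttel and Simunec \cite[Section~4]{guttel} consider bases with unit columns. They split the Gram matrix into block diagonal and off-diagonal parts, and also bound its extreme eigenvalues through an optimization argument.

A second line of work uses angles and volumes. Liesen, Rozlo\v{z}n\'{i}k, and Strako\v{s} \cite{liesen} relate the condition number of an augmented matrix to a least-squares residual. In block preconditioning, the angle between two subspaces enters through the strengthened Cauchy--Schwarz inequality; see \cite{axelsson}. Bounds in terms of the determinant and the Frobenius norm are given in \cite{guggenheimer,merikoski}.

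Lotfi, Langou, and Meysami \cite{lotfi} apply both the perturbation and the residual viewpoints to imperfect orthogonalization. Their Theorem~3.2 answers the motivating question of their paper, namely how large \(\kappa([B,q])\) can be, and we regard it as their main theorem. Their probabilistic QR bounds come from a separate chain of propositions, together with the noncentral-\(F\) law in their Theorem~6.1.

\subsection{Overview}
This note proves the main theorem of \cite{lotfi} directly from the definition of the extreme singular values, with the same hypotheses and constants. The shortest earlier route we know has three ingredients: a splitting of the Gram matrix, the norm or spectrum of its off-diagonal part, and an eigenvalue perturbation theorem. We replace all three by the scalar inequality \eqref{eq:cross}. We also prove the noncentral-\(F\) law and both probabilistic QR bounds. No result of \cite{lotfi}, or of any other cited paper, is assumed.

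The tools are classical. Inequality \eqref{eq:cross} is the Rayleigh-quotient reasoning that underlies Weyl's inequalities, and \eqref{eq:angle} is the usual strengthened Cauchy--Schwarz estimate. Our contribution is to show that this single step does the work of both deterministic arguments in \cite{lotfi}. Their proof of the noncentral-\(F\) law is already little more than the definition of that distribution, and we claim no simplification of it.

\subsection{Motivation and proof strategy}
The extreme singular values of \([B,q]\) are the extreme values of \(\|Bz+tq\|_2\) over unit vectors \((z,t)\). When \(\|q\|_2=1\),
\[
\|Bz+tq\|_2^2=\bigl(\|Bz\|_2^2+t^2\bigr)+2t\,q^TBz.
\]
The bracket is what exact orthogonalization would give, so only the last term needs to be estimated. Measuring it against \(\|z\|_2\) gives the append-column theorem. Measuring it against \(\|Bz\|_2\) gives the residual bound.

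\subsection{Paper organization}
Section~\ref{sec:notation} collects the definitions. Section~\ref{sec:append} contains the proof of the main theorem, followed by the residual bound. Section~\ref{sec:ls} treats the distribution of the residual, and Section~\ref{sec:qr} applies it to QR-type processes. Section~\ref{sec:summary} compares the proofs with those of \cite{lotfi}.

\section{Notation}\label{sec:notation}
For a real matrix \(A\) with at least as many rows as columns,
\[
\sigma_{\max}(A)=\max_{\|w\|_2=1}\|Aw\|_2,\qquad
\sigma_{\min}(A)=\min_{\|w\|_2=1}\|Aw\|_2,\qquad
\kappa(A)=\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}.
\]
Throughout, \(B\in\mathbb R^{m\times n}\) has rank \(n\), where \(1\le n<m\). We write \(P_B\) and \(P_B^\perp\) for the orthogonal projectors onto \(\spn(B)\) and \(\spn(B)^\perp\), and we abbreviate
\[
\mu=\min\{\sigma_{\min}^2(B),1\},\qquad M=\max\{\sigma_{\max}^2(B),1\}.
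\]
For \(0<\tau\le1\), let
\[
g(\tau)=\frac{1+\sqrt{1-\tau^2}}{\tau}=\exp\bigl(\operatorname{arcosh}(1/\tau)\bigr),
\]
which is decreasing in \(\tau\).

\section{Condition Number Growth Caused by One New Column}\label{sec:append}
We begin with the main theorem, \cite[Theorem~3.2]{lotfi}.

\begin{thm}[Append-column bound]\label{thm:main}
Suppose \(x,y\in\mathbb R^m\) satisfy \(x\perp\spn(B)\) and \(x+y\ne0\). Put
\[
q=\frac{x+y}{\|x+y\|_2},\qquad \eta=\frac{\|B^Ty\|_2}{\|x+y\|_2}.
\]
If \(\eta<\mu\), then
\begin{equation}\label{eq:first}
\kappa([B,q])\le\sqrt{\frac{M+\eta}{\mu-\eta}}.
\end{equation}
If \(B\) has unit columns and \(\eta\le\delta<\sigma_{\min}^2(B)\), then
\begin{equation}\label{eq:second}
\kappa([B,q])\le\kappa(B)\sqrt{1+\frac{\delta(1+\kappa(B)^{-2})}{\sigma_{\min}^2(B)-\delta}}.
\end{equation}
\end{thm}

\begin{proof}
Because \(B^Tx=0\), we have \(\|B^Tq\|_2=\eta\). Whenever \(\|z\|_2^2+t^2=1\),
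\begin{equation}\label{eq:cross}
\Bigl|\|Bz+tq\|_2^2-\bigl(\|Bz\|_2^2+t^2\bigr)\Bigr|
=2\,|t\,z^TB^Tq|\le2\eta\,|t|\,\|z\|_2\le\eta.
\end{equation}
The bracket lies in \([\mu,M]\), so \(\|Bz+tq\|_2^2\) lies in \([\mu-\eta,M+\eta]\). This proves \eqref{eq:first}.

With unit columns, \(\|Be_1\|_2=1\) forces \(\mu=\sigma_{\min}^2(B)\) and \(M=\sigma_{\max}^2(B)\). Hence \eqref{eq:second} follows from
\[
\frac{M+\eta}{\mu-\eta}\le\frac{M+\delta}{\mu-\delta}
=\frac M\mu\left(1+\frac{\delta(1+\mu/M)}{\mu-\delta}\right).\qedhere
\]
\end{proof}

The proof of the main theorem is now complete. Repeating it with \(\|Bz\|_2\) in place of \(\|z\|_2\) gives the residual bound \cite[Corollary~7.3]{lotfi}.

\begin{prp}[Residual bound]\label{prp:residual}
Let \(q\) be a unit vector with \(\rho=\|P_B^\perp q\|_2>0\). Then
\[
\kappa([B,q])\le\sqrt{M/\mu}\;g(\rho).
\]
When \(B\) has unit columns, the right-hand side equals \(\kappa(B)g(\rho)\).
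\end{prp}

\begin{proof}
Let \(c=\|P_Bq\|_2=\sqrt{1-\rho^2}\). Since \(q^TBz=(P_Bq)^TBz\),
\begin{equation}\label{eq:angle}
\Bigl|\|Bz+tq\|_2^2-\bigl(\|Bz\|_2^2+t^2\bigr)\Bigr|
\le2c\,|t|\,\|Bz\|_2\le c\bigl(\|Bz\|_2^2+t^2\bigr).
\end{equation}
For unit \((z,t)\), it follows that \(\|Bz+tq\|_2^2\) lies in \([(1-c)\mu,(1+c)M]\). This gives the bound, because \(\sqrt{(1+c)/(1-c)}=(1+c)/\rho=g(\rho)\). With unit columns, \(M/\mu=\kappa(B)^2\) as before.
\end{proof}

\subsection{Sharpness and a common refinement}
Both bounds are exact for an orthonormal base. In that case \(\mu=M=1\) and \(\eta=c\). If \(0<\eta<1\), the choices \(z=\pm B^Tq/(\sqrt2\,\eta)\) and \(t=1/\sqrt2\) give \(\|Bz+tq\|_2^2=1\pm\eta\). If \(\eta=0\), both bounds equal \(1\).

The two estimates can also be combined. The upper bound from \eqref{eq:cross} and the lower bound from \eqref{eq:angle} show that every unit vector \(q\notin\spn(B)\) satisfies
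\begin{equation}\label{eq:common}
\kappa([B,q])^2\le\frac{M+\eta}{(1-c)\mu},\qquad
\eta=\|B^Tq\|_2,\quad c=\|P_Bq\|_2.
\end{equation}
Here \(\eta\) and \(c\) are the maxima over \(z\ne0\) of \(|q^TBz|/\|z\|_2\) and \(|q^TBz|/\|Bz\|_2\), respectively. Therefore
\[
c\mu\le c\,\sigma_{\min}(B)\le\eta\le c\,\sigma_{\max}(B)\le cM.
\]
Thus \eqref{eq:common} implies both Theorem~\ref{thm:main} and Proposition~\ref{prp:residual}, and it does not require \(\eta<\mu\).

\section{The Least-Squares Residual Subject to Gaussian Noise}\label{sec:ls}
To use Proposition~\ref{prp:residual} under noise, we need the law of \(\rho\). Let \(G_1,\ldots,G_m\) be independent standard normal variables, and for \(a\ge0\) put
\[
W_a=\frac{(a+G_{n+1})^2+\sum_{j=n+2}^mG_j^2}{\sum_{j=1}^nG_j^2}.
\]
By definition, \(nW_a/(m-n)\) has the noncentral \(F\)-distribution with degrees of freedom \(m-n\) and \(n\) and noncentrality \(a^2\). Denote its continuous distribution function by \(F'_{m-n,n}(\,\cdot\,;a^2)\), and set
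\[
f_n(\tau,a)=F'_{m-n,n}\left(\frac{n\tau^2}{(m-n)(1-\tau^2)};a^2\right),\qquad 0<\tau<1.
\]

\begin{thm}[Residual law]\label{thm:law}
Fix \(X\perp\spn(B)\) and \(\sigma>0\). Let \(Y\sim N(0,\sigma^2I_m)\) and \(q=(X+Y)/\|X+Y\|_2\). For \(0<\tau<1\),
\[
\mathbb P(\|P_B^\perp q\|_2\ge\tau)=1-f_n(\tau,\|X\|_2/\sigma).
\]
Moreover, \(f_n(\tau,a)\) is nonincreasing in \(a\ge0\).
\end{thm}

\begin{proof}
Choose an orthonormal basis \(u_1,\ldots,u_m\) whose first \(n\) vectors span \(\spn(B)\) and for which \(X=\|X\|_2u_{n+1}\). The coordinates \(G_j=u_j^TY/\sigma\) are independent standard normals. With \(\rho=\|P_B^\perp q\|_2\) and \(a=\|X\|_2/\sigma\), we have \(\rho^2/(1-\rho^2)=W_a\) almost surely. So \(\rho\ge\tau\) is equivalent to \(W_a\ge\tau^2/(1-\tau^2)\), which gives the formula.

Now fix all coordinates except \(G_{n+1}\). The event \(W_a<\tau^2/(1-\tau^2)\) becomes \(|a+G_{n+1}|<s\), for some \(s\ge0\) not depending on \(a\). Its probability is \(\int_{a-s}^{a+s}\varphi\), where \(\varphi\) is the standard normal density. The derivative in \(a\) is \(\varphi(a+s)-\varphi(a-s)\le0\). Averaging over the fixed coordinates proves the monotonicity.
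\end{proof}

The formula is \cite[Theorem~6.1]{lotfi}. Indeed, the vector \(\widehat r\) defined there equals \(P_B^\perp q\), since \(\|P_B^\perp(X+Y)\|_2^2+\|P_BY\|_2^2=\|X+Y\|_2^2\).

\section{QR Factorization with Noisy Orthogonalization}\label{sec:qr}
The one-step statement \cite[Corollary~7.4]{lotfi} follows at once.

\begin{cor}[One noisy step]\label{cor:single}
In Theorem~\ref{thm:law}, suppose that \(B\) has unit columns. On the event \(\|P_B^\perp q\|_2\ge\tau\), which has probability \(1-f_n(\tau,\|X\|_2/\sigma)\), we have \(\kappa([B,q])\le\kappa(B)g(\tau)\).
\end{cor}

\begin{proof}
Combine Proposition~\ref{prp:residual} with Theorem~\ref{thm:law}, and recall that \(g\) is decreasing.
\end{proof}

For several steps, \cite{lotfi} multiplies the one-step bounds. Treating all columns together gives more. The next lemma is the unit-column case of a bound of Merikoski et al.\ \cite{merikoski}; see also the proof of \cite[Fact~2.9]{shah}. We prove it by the arithmetic--geometric mean inequality, in the manner of \cite{guggenheimer}.

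\begin{lm}[Volume bound]\label{lm:volume}
Let \(A\) have \(n\ge2\) linearly independent unit columns, and let \(\rho_i\) be the distance from column \(i\) to the span of the earlier columns. Then \(\kappa(A)\le g(\rho_2\cdots\rho_n)\).
\end{lm}

\begin{proof}
Let \(s_1\ge\cdots\ge s_n\) be the singular values of \(A\), and put \(D=\rho_2\cdots\rho_n\). Then \(\sum s_i^2=\|A\|_F^2=n\). Also \(\prod s_i=D\), because the triangular QR factor of \(A\) has diagonal \(1,\rho_2,\ldots,\rho_n\). With \(h=(s_1^2+s_n^2)/2\), the \(n\) numbers \(h,h,s_2^2,\ldots,s_{n-1}^2\) have mean \(1\), so their product is at most \(1\). Taking square roots,
\[
1\ge\frac{Dh}{s_1s_n}=D\cosh\bigl(\log\kappa(A)\bigr),
\]
which says that \(\kappa(A)\le g(D)\).
\end{proof}

It remains to estimate the probability that every residual is large.

\begin{cor}[Several noisy steps]\label{cor:multi}
Let \(2\le n\le m\), let \((\mathcal F_i)\) be a filtration, and let \(\widehat q_1\in\mathbb R^m\) be an \(\mathcal F_1\)-measurable unit vector. For \(2\le i\le n\), fix \(\ell_i>0\) and \(\tau_i\in(0,1)\), and suppose that
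\[
\widehat q_i=\frac{x_i+y_i}{\|x_i+y_i\|_2},\qquad
x_i\perp\widehat q_1,\ldots,\widehat q_{i-1},\qquad \|x_i\|_2\ge\ell_i.
\]
Here \(x_i\) is \(\mathcal F_{i-1}\)-measurable, while \(y_i\sim N(0,\sigma^2I_m)\) is \(\mathcal F_i\)-measurable and independent of \(\mathcal F_{i-1}\). Put \(p_i=f_{i-1}(\tau_i,\ell_i/\sigma)\). With probability at least \(\prod_{i=2}^n(1-p_i)\ge1-\sum_{i=2}^np_i\), the matrix \(\widehat Q=[\widehat q_1,\ldots,\widehat q_n]\) satisfies
\begin{equation}\label{eq:multi}
\kappa(\widehat Q)\le g\Bigl(\prod_{i=2}^n\tau_i\Bigr)\le\prod_{i=2}^ng(\tau_i).
\end{equation}
\end{cor}

\begin{proof}
Given \(\mathcal F_{i-1}\), the vector \(x_i+y_i\) has a density, so it almost surely avoids the span of the earlier columns. Thus \(\widehat Q\) almost surely has full column rank. Define \(\rho_i\) as in Lemma~\ref{lm:volume}. Theorem~\ref{thm:law} gives
\[
\mathbb P(\rho_i\ge\tau_i\mid\mathcal F_{i-1})=1-f_{i-1}(\tau_i,\|x_i\|_2/\sigma)\ge1-p_i.
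\]
Since \(\rho_i\) is \(\mathcal F_i\)-measurable, successive conditioning shows that \(\rho_i\ge\tau_i\) for all \(i\) with probability at least \(\prod(1-p_i)\). On that event, Lemma~\ref{lm:volume} gives the first inequality in \eqref{eq:multi}. The second follows from \(g(\tau\tau')\le g(\tau)g(\tau')\), which is the inequality \(\cosh u\cosh v\le\cosh(u+v)\) for the nonnegative numbers \(u=\log g(\tau)\) and \(v=\log g(\tau')\).
\end{proof}

The probability \(1-\sum p_i\) and the bound \(\prod g(\tau_i)\) are those of \cite[Corollary~7.5]{lotfi}.

\subsection{Comparison of the multi-step bounds}
The two bounds in \eqref{eq:multi} can be far apart. Take \(\tau_i^{-2}=1+1/(n-1)\) for every \(i\). Then \(\prod\tau_i\ge e^{-1/2}\), so the first bound is at most \(\sqrt e+\sqrt{e-1}<3\) for all \(n\). On the same event, the second bound equals
\[
\exp\left((n-1)\operatorname{arsinh}\frac1{\sqrt{n-1}}\right),
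\]
which is asymptotic to \(e^{\sqrt{n-1}}\) as \(n\to\infty\).

\section{Summary of the Proofs}\label{sec:summary}
Table~\ref{tab:summary} lists what each argument uses.

\begin{table}[ht]
\centering
\caption{Ingredients of the original proofs and of the proofs above.}
\label{tab:summary}
\small
\begin{tabular}{@{}lp{6.3cm}p{5.4cm}@{}}
\toprule
Result in \cite{lotfi} & Original proof & This note\\
\midrule
Theorem 3.2 & Gram-matrix splitting, rank-two eigenvalue lemma, Weyl's inequalities & Inequality \eqref{eq:cross}\\
Corollary 7.3 & QR factorization, singular values of products, \cite[Theorem~2.3]{liesen} & Inequality \eqref{eq:angle}\\
Theorem 6.1 & Independent Gaussian projections & The same argument in coordinates\\
Corollary 7.5 & Iterated one-step bound, union bound & Lemma~\ref{lm:volume}, successive conditioning\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future research}
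The append-column theorem of \cite{lotfi} follows from one estimate of a cross term. A second estimate of the same term gives the residual bound, and \eqref{eq:common} contains both. The Gaussian assumption is needed only to control the residuals. A natural next step is to find conditional lower-tail estimates for these residuals under anisotropic noise or under a rounding-error model. Such estimates could be inserted directly into the proof of Corollary~\ref{cor:multi}.

\begin{thebibliography}{9}
\bibitem{axelsson}
O.~Axelsson and J.~Kar\'atson.
Condition number analysis for various forms of block matrix preconditioners.
\emph{Electron. Trans. Numer. Anal.}, 36:168--194, 2010.

\bibitem{chretien}
S.~Chr\'etien and S.~Darses.
Perturbation bounds on the extremal singular values of a matrix after appending a column.
arXiv:1406.5441, 2014.

\bibitem{guggenheimer}
H.~W. Guggenheimer, A.~S. Edelman, and C.~R. Johnson.
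A simple estimate of the condition number of a linear system.
\emph{College Math. J.}, 26(1):2--5, 1995.

\bibitem{guttel}
S.~G\"uttel and I.~Simunec.
A sketch-and-select Arnoldi process.
arXiv:2306.03592, 2023.

\bibitem{li}
C.-K. Li and R.-C. Li.
A note on eigenvalues of perturbed Hermitian matrices.
\emph{Linear Algebra Appl.}, 395:183--190, 2005.

\bibitem{liesen}
J.~Liesen, M.~Rozlo\v{z}n\'{i}k, and Z.~Strako\v{s}.
Least squares residuals and minimal residual methods.
\emph{SIAM J. Sci. Comput.}, 23(5):1503--1525, 2002.

\bibitem{lotfi}
A.~Lotfi, J.~Langou, and M.~Meysami.
Probabilistic analysis of least squares, orthogonal projection, and QR factorization algorithms subject to Gaussian noise.
arXiv:2409.18905, 2024. Statement numbers refer to the version of June 2026.

\bibitem{merikoski}
J.~K. Merikoski, U.~Urpala, A.~Virtanen, T.-Y. Tam, and F.~Uhlig.
A best upper bound for the 2-norm condition number of a matrix.
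\emph{Linear Algebra Appl.}, 254:355--365, 1997.

\bibitem{shah}
R.~Shah and I.~Detherage.
A Kaczmarz-inspired method for orthogonalization.
arXiv:2411.16101, 2024.
\end{thebibliography}
\end{document}
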